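# An Axiomatic Characterization of Power-Sum Diversification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diversification rule selects $k$ of $n$ documents on the basis of their relevance scores and pairwise distances. Gollapudi and Sharma proposed axioms for such rules and raised the question of which objectives satisfy them. We characterize the rules that satisfy their scale invariance and consistency axioms together with three further conditions: documents are treated symmetrically, ties are exceptional, and either relevance or distance can override the other. The axioms are imposed on all positive distance functions, metric or not, with $k\ge4$ and $n\ge k+4$. Outside a set of inputs of measure zero, every such rule maximizes $\sum w(u)^p/p+\lambda\sum d(u,v)^p/p$ for some $p$ and $\lambda$, or is a logarithmic or lexicographic limit of this family. Neither continuity nor the existence of an objective function is assumed.

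We also obtain a computational impossibility result. Unless P = NP, no polynomial-time algorithm whose selections obey the first four axioms approximates metric max-sum diversification within a factor $k/12$ for all large $k$. A factor $2k$ is achievable under these axioms, and a factor 2 without them.

**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**General Terms:** Algorithms, Theory

**Keywords:** Diversification, Axiomatic characterization, Facility dispersion, Power means, Hardness of approximation

## 1. INTRODUCTION

A page of search results should contain documents that are relevant to the query and different from one another. Many formulas combine these two goals, among them marginal relevance, sums of distances, minimum distances and spanning trees. They select different pages, and a designer needs some ground for preferring one.

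Gollapudi and Sharma [10] suggested that axioms could supply this ground. They stated eight, argued that these cannot hold together, and checked three objectives against them. They also connected two of the objectives to facility dispersion, and so to approximation algorithms. They left the full space of admissible objectives unmapped.

Two questions remain. First, is the connection to dispersion a feature of the chosen examples, or do the axioms force it? Second, the axioms were checked for exact optimizers, whereas a search engine runs an approximation algorithm. Can a good algorithm satisfy the axioms itself? We answer both questions for symmetric rules with exceptional ties, on the domain of inputs used in [10].

### 1.1 Contributions of this study

We keep two axioms of [10], scale invariance and consistency. We add symmetry, decisiveness and a two-sided form of richness, all defined in Section 2. Throughout, $k\ge4$ and $n\ge k+4$, and the axioms are required for all positive distances.

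Our main result, Theorem 1, shows that up to ties these five axioms leave exactly one family of rules. It has an exponent $p\in[-\infty,\infty]$ and a trade-off $\lambda>0$. For finite $p$ the rule is max-sum dispersion applied to transformed data. One more invariance condition singles out the max-sum objective of [10], and a different one singles out a product objective (Corollary 1).

The proof rests on a result about local search. Suppose documents are exchanged according to a monotone, homogeneous and symmetric marginal score. Theorem 2 shows that a locally optimal set exists on every input precisely when the score is a weighted power mean or a limiting case of one. The score used in maximal marginal relevance fails this test.

Theorem 3 determines the cost of efficiency. Assuming P ≠ NP, the best approximation ratio for metric max-sum diversification among polynomial-time algorithms obeying the first four axioms is of order $k$. Efficiency alone permits ratio 2, and the axioms alone permit ratio 1.

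### 1.2 Related Work

Carbonell and Goldstein [5] introduced maximal marginal relevance. Metric max-sum diversification has 2-approximations [11, 10, 3], and this factor is optimal under the Exponential Time Hypothesis [9]. Objectives built from powers of distances have been studied algorithmically [6] and proposed as diversity measures [20]. Our contribution is to show that the axioms force this form.

The closest work is [10], which follows Kleinberg's impossibility theorem for clustering [13]. In clustering, a uniqueness theorem was later found by Bosagh Zadeh and Ben-David [4]. Later axiomatic work on diversity concerns evaluation metrics [1] or the measurement of a fixed collection [16, 2]. These papers test known measures and construct new ones, but do not classify selection rules.

Power sums and their lexicographic relatives are familiar from welfare economics [8, 14, 19]. There one starts with a complete ordering of the alternatives and assumes that it is separable. We are given only the selected set, and must derive both the ordering and its separability. For one step we use Debreu's additive representation theorem [7, 21].

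Consistency is a form of Maskin monotonicity [15], and Lemma 1 adapts a standard argument for that property. Theorems 1 and 3 are similar in spirit to Roberts' theorem on affine maximizers [18] and to the hardness of truthful approximation [17]. Theorem 2 resembles the characterization of cost functions that guarantee equilibria in weighted congestion games [12]. Our proofs do not rely on these results.

## 2. AXIOMATIC FRAMEWORK

Fix a set $U$ of $n$ documents and an output size $k$, with $k\ge4$ and $n\ge k+4$. An *input* $x=(w,d)$ assigns a positive real relevance $w(u)$ to each document and a positive real distance $d(u,v)$ to each unordered pair of distinct documents. As in [10], the triangle inequality is not required.

We regard $x$ as a vector whose *coordinates* are the subsets of $U$ of size one or two. For $k$-sets $S$ and $T$, let $\Delta(S,T)$ be the set of coordinates contained in $S$ but not in $T$. We write $S+v$ and $S-u$ for insertion and deletion.

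A *rule* $F$ assigns to each input a nonempty family $F(x)$ of $k$-sets, its *winners*. Every objective function defines a rule through its maximizers, but a rule need not be given in this way.

### 2.1 Axioms of diversification

1. **Scale invariance.** The common unit of measurement does not matter: $F(\rho x)=F(x)$ for all $\rho>0$.

2. **Consistency.** A winner survives changes in its favor. If $S\in F(x)$, and $x'\ge x$ on the coordinates inside $S$ while $x'\le x$ on all others, then $S\in F(x')$.

3. **Symmetry.** Names do not matter. Permuting the documents in the input permutes the winners accordingly.

4. **Decisiveness.** Ties are exceptional. The inputs with exactly one winner are dense.

5. **Two-sided richness.** Either signal can override the other. For every $k$-set $S$ and every $d$, some $w$ makes $S$ a winner. For every $S$ and every $w$, some $d$ makes $S$ a winner.

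Axioms 1 and 2 come from [10]. Axiom 5 plays the role of the richness and strength axioms there, but is stated in terms of selections. Axiom 4 excludes the rule under which all sets tie, and Axiom 5 excludes selection by relevance alone. We impose no relation between different output sizes.

Call $S$ a *weak winner* at $x$, and write $S\in\bar F(x)$, if $x$ is a limit of inputs at which $S$ wins. Then $F(x)\subseteq\bar F(x)$, and $\bar F$ inherits Axioms 1–3. For consistency, multiply a sequence converging to $x$ coordinatewise by $x'/x$.

### 2.2 The characterization

Let $\varphi_p(t)=t^p/p$ for real $p\neq0$, and let $\varphi_0(t)=\ln t$. For $\lambda>0$, the *power rule* $F_{p,\lambda}$ selects the maximizers of

$$f_{p,\lambda}(S)=\sum_{u\in S}\varphi_p(w(u))+\lambda\sum_{\{u,v\}\subseteq S}\varphi_p(d(u,v)).\tag{1}$$

For $p=\pm\infty$, give the coordinate $\{u\}$ the *value* $w(u)$ and the coordinate $\{u,v\}$ the value $\lambda d(u,v)$. List the values inside a set in decreasing order if $p=+\infty$, and in increasing order if $p=-\infty$. The power rule $F_{p,\lambda}$ selects the sets whose list is lexicographically largest.

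For finite $p$, an input is *generic* if (1) has a unique maximizer. For infinite $p$, it is generic if all its values are distinct. In each case the remaining inputs form a closed set of measure zero.

**Theorem 1.** *Let $k\ge4$ and $n\ge k+4$. Every power rule satisfies Axioms 1–5. Conversely, if $F$ satisfies Axioms 1–5, there are $p\in[-\infty,\infty]$ and $\lambda>0$ such that $F(x)=F_{p,\lambda}(x)$ at every generic input. If $p$ is finite, then also $F(x)\subseteq F_{p,\lambda}(x)$ at every input.*

The next section states the three steps of the argument. Their proofs are in the appendix.

## 3. THE SWAP SCORE

The *profile* of a document $u$ toward an ordered set $K=(s_1,\dots,s_j)$ not containing it is
$$(w(u);\,d(u,s_1),\dots,d(u,s_j)).$$

A *score* is a function $g:(0,\infty)^k\to(0,\infty)$ that is nondecreasing, homogeneous of degree one, symmetric in its last $k-1$ arguments, and equal to 1 at the all-ones vector $\mathbf 1$. Monotonicity and homogeneity imply that a score is continuous, and that it increases strictly when all its arguments do.

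A swap from $S$ to $S-u+v$ is *improving* if the profile of $v$ toward $S-u$ has a larger score than that of $u$. A set with no improving swap is *locally optimal*.

**Proposition 1.** *If $F$ satisfies Axioms 1–4, there is a score $g$ for which every weak winner, at every input, is locally optimal.*

A rule always has a winner, so its score always has a local optimum. This is a severe restriction.

**Theorem 2.** *Let $k\ge4$ and $n\ge k+4$. A score $g(w;d_1,\dots,d_{k-1})$ has a locally optimal set at every input if and only if it has one of the following forms, where $0<\beta<\infty$:*

* *(a) $g=w$;*
* *(b) $\varphi_p(g)=\alpha\varphi_p(w)+\beta\sum_i\varphi_p(d_i)$, with $p$ real and $0\le\alpha<\infty$;*
* *(c) $g=\max\{\alpha w,\beta d_1,\dots,\beta d_{k-1}\}$, with $0\le\alpha<\infty$;*
* *(d) $g=\min\{\alpha w,\beta d_1,\dots,\beta d_{k-1}\}$, with $0<\alpha\le\infty$.*

*Remark 1.* With similarity written as $1-d$, maximal marginal relevance [5] compares documents by $(w+\lambda\min_i d_i)/(1+\lambda)$. For $\lambda>0$ this score is not on the list, so there is an input on which every $k$-set has an improving swap. Adding a large constant to all distances changes none of its comparisons, so this input can be taken to be metric.

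Call a score *two-sided* if it has form (b), (c) or (d) with $0<\alpha<\infty$. Its parameters are $\lambda=\beta/\alpha$ and $p$, where $p=+\infty$ in (c) and $p=-\infty$ in (d). The last step shows that a consistent rule cannot stop at a merely local optimum.

**Proposition 2.** *If $F$ satisfies Axioms 1–4 and the score from Proposition 1 is two-sided, then $F$ is related to $F_{p,\lambda}$ as in Theorem 1.*

## 4. OBJECTIVES AND ALGORITHMS

For finite $p$, objective (1) is the sum over pairs in $S$ of
$$\frac{\varphi_p(w(u))+\varphi_p(w(v))}{k-1}+\lambda\varphi_p(d(u,v)).$$
The reduction to max-sum dispersion used in [10] therefore applies to every rule with a finite exponent, although the new pair weights need not form a metric. We next consider how to choose the exponent, and what can be computed.

### 4.1 Max-sum and product diversification

Fix a rational $\mu>0$. The max-sum objective of [10] is
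$$f_{\rm sum}(S)=(k-1)\sum_{u\in S}w(u)+2\mu\sum_{\{u,v\}\subseteq S}d(u,v).\tag{2}$$
It defines the power rule with $p=1$ and $\lambda=2\mu/(k-1)$. The rule with $p=0$ maximizes
$$\prod_{u\in S}w(u)\prod_{\{u,v\}\subseteq S}d(u,v)^\lambda.\tag{3}$$

**Corollary 1.** *Let $F$ satisfy Axioms 1–5. If adding a common positive constant to all relevance scores never changes the winners, then Theorem 1 holds with $p=1$. If multiplying all relevance scores by a common positive constant never changes the winners, then it holds with $p=0$.*

Objectives (2) and (3) have these respective invariances. Thus (2) is the only choice when relevance has no meaningful zero. Likewise (3) is the only choice when relevance and distance are measured in unrelated units.

### 4.2 Lexicographic diversification

The exponent $p=+\infty$ admits a greedy algorithm.

> **Algorithm 1.** Start with $S=\emptyset$. Scan the coordinates $e$ in nonincreasing order of value, breaking ties arbitrarily. Whenever $|S\cup e|\le k$, replace $S$ by $S\cup e$.

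**Claim 1.** *Algorithm 1 returns a member of $\bar F_{\infty,\lambda}(x)$, and the rule $\bar F_{\infty,\lambda}$ satisfies Axioms 1–5. With $\lambda=\mu$, the algorithm is a $2k$-approximation for (2) on metric inputs.*

*Proof.* The output has size $k$ because all singletons are scanned. A coordinate is rejected only when no $k$-set contains it together with those already accepted. So on a generic input the output is the lexicographic optimum. Any tie-breaking order is realized by generic inputs arbitrarily close to $x$, which gives the first assertion. The optimum is constant near a generic input, so $\bar F_{\infty,\lambda}$ is decisive. It inherits the other axioms from $F_{\infty,\lambda}$.

Let $V$ be the largest value. The optimum of (2) is at most $2k(k-1)V$, and the output contains a coordinate of value $V$. If this is a singleton, then $f_{\rm sum}(S)\ge(k-1)V$. If it is a pair $\{u,v\}$, the triangle inequality shows that the distances in $S$ sum to at least $(k-1)d(u,v)$. Then $f_{\rm sum}(S)\ge2(k-1)V$. ∎

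### 4.3 The cost of efficiency

This weak guarantee is optimal up to a constant factor, even without Axiom 5.

**Theorem 3.** *For each $k\ge4$ and $n\ge2k$, let $F_{n,k}$ be a rule satisfying Axioms 1–4 on all inputs. Suppose a polynomial-time algorithm, given $k$ and a rational input $x$, returns a member of $F_{n,k}(x)$. If for all sufficiently large $k$ it approximates (2) within a factor $k/12$ on metric inputs, then P = NP.*

*Proof.* Fix a large $k$ and $n\ge2k$, and let $g$ be the score of $F_{n,k}$. The output is locally optimal for $g$, and Theorem 2 applies. We eliminate three possibilities.

*The score ignores relevance.* Put one document $z$ at distance 1 from the others, and let all remaining distances be 2. No locally optimal set contains $z$. Letting $w(z)$ grow makes the ratio unbounded.

*The score has form (a), or form (d) with $\alpha<\infty$.* Give the members of a $k$-set $A$ relevance $2\varepsilon$ and mutual distances $\delta$. Let all other relevance scores be $\varepsilon$ and all other distances be 1. For $\varepsilon$ small compared with $\delta$, the score is proportional to relevance, so only $A$ is locally optimal. The ratio is unbounded as $\delta\to0$.

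*The score has form (c).* Split $U$ into a document $o$, a set $A$ of size $k-1$, and the remaining set $B$. Put $o$ at distance 3 from $A$ and 2 from $B$. Let distances between $A$ and $B$ be 1, and distances within each be $\delta$. This is a metric for small $\delta$. Make all relevance scores so small that $g$ is proportional to the largest distance.

A set without $o$ is improved by inserting $o$. A set containing $o$ and a member of $B$ is improved by replacing that member with one of $A$. The output is therefore $A+o$, whose distance sum tends to $3(k-1)$ as $\delta\to0$. A set split evenly between $A$ and $B$ has distance sum at least $(k^2-1)/4$. The limiting ratio is at least $(k+1)/12$, which exceeds $k/12$.

Hence $g$ has form (b) with $\alpha>0$. By Proposition 2, the algorithm maximizes (1) exactly, for some finite $p$ and $\lambda>0$ that may depend on $n$ and $k$.

Given a graph, set $w\equiv1$, and set $d=2$ on edges and $d=1$ on non-edges. Whatever $p$ and $\lambda$ are, the output is a $k$-clique if one exists. Any instance of Clique can be brought to large $k$ by adding universal vertices, and then to $n\ge2k$ by adding isolated vertices. ∎

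## 5. CONCLUSIONS

For symmetric and decisive rules in which either signal can prevail, scale invariance and consistency determine the objective up to two parameters. They also force exact optimization of that objective, apart from ties. This is why efficient algorithms lose so much: the approximation step, which looks like a detail of implementation, is where the axioms fail.

Several questions remain. Our constructions use non-metric inputs, and we do not know whether further rules appear when the axioms are required only on metrics. We have not treated $k\le3$, asymmetric rules or randomized rules. For rules whose score ignores relevance, we have determined the score but have not proved global optimality.

## 7. APPENDIX

### 7.1 Existence of the swap score

For vectors, $b\gg a$ means that $b$ is strictly larger in every entry. A swap is *dominating* if the entering profile $b$ and the leaving profile $a$ satisfy $b\gg a$. Such a swap is improving for every score.

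**Lemma 1.** *Let $F$ satisfy Axioms 1–4, and let $S\in\bar F(x)$ and $T\ne S$. Suppose $y\ge x$ on $\Delta(S,T)$ and $y\le x$ on $\Delta(T,S)$, with all inequalities strict in at least one of the two groups. Then $T\notin\bar F(y)$.*

*Proof.* Suppose $T\in\bar F(y)$. Rescaling $y$ by a factor close to 1 makes both groups strict. Moving to nearby inputs, we may then assume $S\in F(x)$ and $T\in F(y)$.

Consider the inputs that lie strictly between $x$ and $y$ on $\Delta(S,T)\cup\Delta(T,S)$, above both on the coordinates inside $S\cap T$, and below both elsewhere. They form a nonempty open set. By consistency, both $S$ and $T$ win throughout it, contradicting decisiveness. ∎

**Lemma 2 (padding).** *An input on $Y\subseteq U$, with $|Y|\ge k$, extends to $U$ so that every $k$-set not contained in $Y$ has a dominating swap.*

*Proof.* Let $\varepsilon$ be smaller than all the given numbers. Give the documents outside $Y$ relevance $\varepsilon$, distance $\varepsilon$ to $Y$, and distance $\varepsilon/2$ to each other. Replacing one of them by an unused member of $Y$ is dominating. ∎

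*Proof of Proposition 1.* For $a,b\in(0,\infty)^k$, write $a\succeq b$ if at some input there is a weak winner $K+u$ and a document $v\notin K+u$ such that $u$ and $v$ have profiles $a$ and $b$ toward $K$. By symmetry, the ordered set $K$ and the documents $u,v$ may be chosen freely. Lemma 1 gives:

**(i)** If $a\succeq b$, $a'\ge a$ and $b'\le b$, and either $a'\gg a$ or $b\gg b'$, then $b'\not\succeq a'$.

Taking $a'=b$ and $b'=a$ gives:

**(ii)** If $b\gg a$, then $a\not\succeq b$. In particular, a weak winner has no dominating swap.

We next show:

**(iii)** Among any three profiles, one is $\succeq$ both of the others.

Take a $(k-1)$-set $K$ and three candidates with these profiles toward $K$. Make the coordinates inside $K$ larger than all entries of the profiles. Make the distances between candidates smaller than all these entries, and apply Lemma 2. In a $k$-subset of these $k+2$ documents that omits some $s\in K$, replacing a candidate by $s$ is dominating. By (ii), a winner consists of $K$ and one candidate, which proves (iii). Repeating a profile shows that any two profiles are comparable.

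Define
$$g(a)=\sup\{t>0: a\succeq t\mathbf 1\}.$$
By (ii) and comparability, $\min a\le g(a)\le\max a$. Scale invariance makes $g$ homogeneous. Reordering $K$ shows that it is symmetric in the distances.

We claim that
$$a\succeq b\ \Longrightarrow\ g(a)\ge g(b).\tag{4}$$
Otherwise choose $\rho>1$ and $t$ with $\rho g(a)<t<g(b)$. Then $\rho a\not\succeq t\mathbf 1$ by the definition of $g$. Since $b\succeq t'\mathbf 1$ for some $t'>t$, (i) gives $t\mathbf 1\not\succeq b$. It also gives $b\not\succeq\rho a$. These three statements contradict (iii).

Finally, let $a\le b$. For every $\rho>1$, (ii) and comparability give $\rho b\succeq a$, so $g(a)\le\rho g(b)$. Thus $g$ is nondecreasing and is a score. By (4), weak winners are locally optimal. ∎

### 7.2 Classification of scores

In Lemmas 3 and 4, $g$ is a score with a locally optimal set at every input. By Lemma 2, the same holds for inputs on any $Y\subseteq U$ with $|Y|\ge k$. We write $g(a,y)$, where $y$ is the last distance and $a\in(0,\infty)^{k-1}$ collects the other arguments.

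A *cycle* of a function $G$ of two arguments is a pair of triples $(a_1,a_2,a_3)$ and $(y_1,y_2,y_3)$ such that, with indices modulo 3,
$$G(a_i,y_{i+1})>G(a_{i+1},y_i)\qquad(i=1,2,3).\tag{5}$$

**Lemma 3.** *The function $g(a,y)$ has no cycle.*

*Proof.* Suppose it has one. Put
$$g_0=\lim_{\varepsilon\to0}g(1;1,\dots,1,\varepsilon),\qquad g_\infty=\lim_{M\to\infty}g(M;M,\dots,M,1,1).$$
In each of three cases we construct an input with no local optimum. Let $L$ be a set of $k-2$ documents.

*Case 1: $g_\infty=\infty$.* Let $Y=L\cup\{u_1,u_2,u_3\}$. Give $u_i$ the profile $a_i$ toward $L$, and set $d(u_{i+1},u_{i+2})=y_i$. Set all coordinates inside $L$ to $M$.

By (5), the set $Y-u_i$ is improved by replacing $u_{i+1}$ with $u_i$. For $s\in L$ and large $M$, the set $Y-s$ is improved by replacing $u_3$ with $s$. Indeed, the score of $s$ tends to infinity, while that of $u_3$ does not depend on $M$.

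*Case 2: $g_0=0$.* Add to $L$ six candidates on two sides, $u_1,u_2,u_3$ and $v_1,v_2,v_3$. Both $u_i$ and $v_i$ have profile $a_i$ toward $L$. Set $d(u_i,v_j)=y_l$ whenever $\{i,j,l\}=\{1,2,3\}$. All other pairs of candidates are *short*, with distance $\varepsilon$. Coordinates inside $L$ equal 1.

As $\varepsilon\to0$, the score of a profile containing $\varepsilon$ tends to zero. For small $\varepsilon$ it is therefore improving to replace an endpoint of a short pair by a document that forms no short pair with the remaining members. Every set containing a short pair has such a swap. If it omits some $s\in L$, insert $s$. Otherwise it consists of $L$ and two candidates, and we replace one of them by a candidate whose pair with the other is not short.

A set with no short pair is $L+u_i+v_j$ with $i\ne j$. Let $l$ be the third index. Replace the member with index $l+1$ by the candidate with index $l$ on the same side. This is improving by (5).

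*Case 3: $g_0>0$ and $g_\infty<\infty$.* If a profile has second smallest distance $\sigma$ and relevance at least $\sigma$, its score lies between $g_0\sigma$ and $g_\infty\sigma$. Fix $R>g_\infty/g_0$. Take $k+1$ documents, five of which are named $s,t,u,v,z$, and set
$$d(s,u)=R,\quad d(u,v)=d(v,z)=R^2,\quad d(s,z)=d(t,z)=R^3,\quad d(s,v)=d(t,v)=R^4.$$
All other distances and all relevance scores equal $R^5$. A swap is then improving whenever the entering document has the larger $\sigma$. Each $k$-set omits one document, and the table gives an improving swap for each.

| Omitted document | It replaces | Its $\log_R\sigma$ | $\log_R\sigma$ of the replaced document |
|---|---|---|---|
| $s$ | $v$ | 3 | 2 |
| $t$ | $v$ | 5 | 2 |
| $u$ | $v$ | 5 | 4 |
| $v$ | $z$ | 4 | 3 |
| $z$ | $u$ | 3 | 2 |
| any other | $v$ | 5 | 2 |

All three cases contradict the assumption on $g$. ∎

Let $h(t,y)=g(t\mathbf 1,y)$. By Lemma 3, $h$ has no cycle.

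**Lemma 4.** *For each $a$ there is $\tau(a)>0$ such that $g(a,y)=h(\tau(a),y)$ for all $y$.*

*Proof.* We first show that any two functions $g(b,\cdot)$ and $g(c,\cdot)$ are comparable pointwise. If not, after renaming there are $y<y'$ with
$$g(b,y)>g(c,y),\qquad g(b,y')<g(c,y').$$

Suppose $h(\cdot,1)$ is unbounded. The continuous function $g(\cdot,y)$ is then unbounded, and it takes the value $g(b,y)\le g(b,y')$. So some $a$ has $g(b,y')<g(a,y)<g(c,y')$. Now $(a,b,c)$ and $(y',y,y)$ form a cycle.

Suppose instead that $h(\cdot,1)$ is bounded. For $t\le1$, symmetry and monotonicity give
$$h(t,1)\le h(1,t)=t\,h(1/t,1),$$
which tends to zero with $t$. Thus $g(\cdot,y')$ takes arbitrarily small values, as well as the value $g(b,y')\ge g(b,y)$. So some $a$ has $g(c,y)<g(a,y')<g(b,y)$. Now $(a,c,b)$ and $(y,y',y')$ form a cycle.

This proves comparability. For fixed $a$, the sets $\{t:h(t,\cdot)\le g(a,\cdot)\}$ and $\{t:h(t,\cdot)\ge g(a,\cdot)\}$ are therefore closed and cover $(0,\infty)$. They contain $\min a$ and $\max a$ respectively, so they intersect. ∎

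We use the following classical result ([7]; see also [21, Chapter III]).

**Additive representation theorem.** *Let $\Gamma:\mathbb R^2\to\mathbb R$ be continuous and strictly increasing in each variable. Suppose it satisfies the Thomsen condition: $\Gamma(s_1,y_2)=\Gamma(s_2,y_1)$ and $\Gamma(s_2,y_3)=\Gamma(s_3,y_2)$ imply $\Gamma(s_3,y_1)=\Gamma(s_1,y_3)$. Then there are continuous, strictly increasing functions $\xi,\zeta$ such that $\xi(s)+\zeta(y)$ orders the plane in the same way as $\Gamma$. They are unique up to additive constants and a common positive factor.*

**Lemma 5.** *Let $h:(0,\infty)^2\to(0,\infty)$ be nondecreasing and homogeneous of degree one, with $h(1,1)=1$ and no cycle. Then $h(t,y)$ is one of*
$$t,\qquad y,\qquad\max\{At,By\},\qquad\min\{At,By\},\qquad\varphi_p^{-1}\big(A\varphi_p(t)+B\varphi_p(y)\big),$$
*where $A,B>0$ and $p$ is real.*

*Proof.* In logarithmic coordinates, write
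$$\Gamma(s,y)=\ln h(e^s,e^y)=y+\eta(s-y).$$
Both $\eta(z)$ and $z-\eta(z)$ are nondecreasing, and $\Gamma$ has no cycle.

*Case 1: both are strictly increasing.* Then $\Gamma$ is strictly increasing in each variable. Suppose the Thomsen condition fails. Exchanging the indices 1 and 3 if necessary, its two equalities hold and $\Gamma(s_3,y_1)>\Gamma(s_1,y_3)$. Raising $s_1$ slightly, and then $s_2$ by a sufficiently smaller amount, produces a cycle. So the representation theorem applies. Normalize $\xi(0)=\zeta(0)=0$.

Translating both variables by $r$ preserves the order. By uniqueness, there is $C(r)>0$ with
$$\xi(s+r)=C(r)\xi(s)+\xi(r),\qquad\zeta(s+r)=C(r)\zeta(s)+\zeta(r).$$
The function $C$ is continuous and satisfies $C(r+r')=C(r)C(r')$, so $C(r)=e^{pr}$ for some real $p$.

If $p=0$, then $\xi$ and $\zeta$ are linear. Otherwise, exchanging $s$ and $r$ gives $(e^{pr}-1)\xi(s)=(e^{ps}-1)\xi(r)$. Hence $\xi$, and likewise $\zeta$, is a positive multiple of $(e^{ps}-1)/p$. In both cases $h$ orders pairs as $A\varphi_p(t)+B\varphi_p(y)$ does, for some $A,B>0$ with $A+B=1$. Since $h(t,t)=t$, it has the last form listed.

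*Case 2: one of them is constant on an interval of positive length.* The absence of cycles is preserved by exchanging the two variables and by the reflection $\Gamma(s,y)\mapsto-\Gamma(-s,-y)$, since each just reverses the cyclic order in (5). It is also preserved by translating a variable and by adding a constant to $\Gamma$.

After an exchange if necessary, $\eta$ is constant on a maximal interval $I$ of positive length. If $I=\mathbb R$, then $h$ is a projection. Otherwise the remaining operations let us assume that $I$ has right endpoint 0 and length $\ell\in(0,\infty]$, and that $\eta=0$ on $I$. Then $0<\eta(z)\le z$ for $z>0$. We show that $\Gamma=\max$. Undoing the operations then gives one of the forms $\max\{At,By\}$ and $\min\{At,By\}$.

Write $\Gamma_a(y)=\Gamma(a,y)$. We claim that
$$|\Gamma_a(y)-\Gamma_b(y)|<\ell\ \Longrightarrow\ \Gamma_a(\Gamma_b(y))=\Gamma_b(\Gamma_a(y)).\tag{6}$$
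Suppose, without loss of generality, that the left side of the conclusion is larger. Put $q=\Gamma_b(y)-\delta$, $r=\Gamma_a(y)+\delta$ and $c=\min\{q,r\}$. For small $\delta>0$ we have $\Gamma(a,q)>\Gamma(b,r)$. Also $c-q$ and $c-r$ lie in $I$, so $\Gamma(c,q)=q$ and $\Gamma(c,r)=r$. Then $(a,b,c)$ and $(r,q,y)$ form a cycle. This proves (6).

Take $y\in(-\ell,0)$ and let $a=\Gamma_0(y)\in(y,0]$. Then $\Gamma_a(y)\in(y,a]$, so (6) applies with $b=0$ and gives
$$\Gamma_0(\Gamma_a(y))=\Gamma_a(a)=a=\Gamma_0(y).$$
Thus the nondecreasing function $\Gamma_0$ is constant on a right neighborhood of every point of $(-\ell,0)$. Being continuous, it equals $\Gamma_0(0)=0$ on that whole interval. In other words, $\eta(z)=z$ for $0\le z<\ell$. If $\ell=\infty$, then $\Gamma=\max$.

Suppose $\ell<\infty$. The same argument after reflection gives $\eta(z)=z+\ell$ on $[-2\ell,-\ell]$. Change units so that $\ell=3$. Then $\Gamma(s,y)$ is the median of $s$, $y$ and $s+3$ whenever $-6\le s-y\le3$. But now $(0,2,4)$ and $(2,3,5)$ form a cycle:
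$$\Gamma(0,3)=3>2=\Gamma(2,2),\qquad\Gamma(2,5)=5>4=\Gamma(4,3),\qquad\Gamma(4,2)=4>3=\Gamma(0,5).$$
This contradiction completes the proof. ∎

*Proof of Theorem 2.* For each listed form, an improving swap strictly increases a potential. In (a) it is the total relevance, and in (b) it is $\alpha\sum\varphi_p(w)+\beta\sum\varphi_p(d)$. In (c) and (d) it is the list of the numbers $\alpha w$ and $\beta d$ inside the set, sorted in decreasing and increasing order respectively and compared lexicographically. So local optima exist.

For the converse, apply Lemmas 4 and 5. The case $h=y$ contradicts the symmetry of $g$. If $h=t$, then $g$ ignores its last distance and hence all distances, so $g=w$.

If $h$ is a power mean, then $\varphi_p(g)-B\sum_i\varphi_p(d_i)$ does not depend on the last distance. By symmetry it depends on none. Evaluating it where all $d_i=w$ shows that it equals $(1-(k-1)B)\varphi_p(w)$. This is (b), with $\alpha\ge0$ by monotonicity.

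If $h=\max\{At,By\}$, then $g(a,y)=\max\{g(a,\varepsilon),By\}$ for $\varepsilon\le y$. Applying this to each distance in turn gives, for small $\varepsilon$,
$$g(w;d_1,\dots,d_{k-1})=\max\{g(w;\varepsilon,\dots,\varepsilon),\,B\max_i d_i\}.$$
By homogeneity, the first term tends to $\alpha w$ for a constant $\alpha\ge0$ as $\varepsilon\to0$. This is (c). The same argument with distances tending to infinity gives (d). ∎

### 7.3 From swaps to global optimality

*Proof of Proposition 2.* For distinct $k$-sets, say that $T$ *beats* $S$ if:

* $f_{p,\lambda}(T)>f_{p,\lambda}(S)$, when $p$ is finite;
* the largest value on $\Delta(T,S)$ exceeds the largest on $\Delta(S,T)$, when $p=+\infty$;
* the smallest value on $\Delta(T,S)$ exceeds the smallest on $\Delta(S,T)$, when $p=-\infty$.

This is an open condition on the *private* coordinates $\Delta(S,T)\cup\Delta(T,S)$. At a generic input, the winner of $F_{p,\lambda}$ beats every other set. It therefore suffices to prove that a weak winner $S$ is never beaten by any $T$. We use induction on $m=|T\setminus S|$. The case $m=1$ is Proposition 1.

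Let $m\ge2$, and suppose that $T$ beats $S\in\bar F(x)$. Obtain $x'$ by slightly raising every coordinate in $\Delta(S,T)$ and slightly lowering every coordinate in $\Delta(T,S)$. Do this so that $T$ still beats $S$ and, if $p$ is infinite, the private values are distinct. By consistency, $S\in\bar F(x')$. By Lemma 1, $T$ is not a weak winner at any input that agrees with $x'$ on the private coordinates.

Put $K=S\cap T$ and $Y=S\cup T$. The non-private coordinates inside $Y$ are those inside $K$ and the *cross pairs*, which join $S\setminus T$ to $T\setminus S$. Starting from $x'$, we will change only these, so that:

$(*)$ *Every $k$-subset of $Y$ other than $T$ is beaten by a set fewer than $m$ swaps away.*

After padding by Lemma 2, the induction hypothesis then leaves no weak winner at all, which is a contradiction.

Call a $k$-set $H$ a *hybrid* if $K\subseteq H\subseteq Y$ and $H\ne S,T$. A hybrid contains a cross pair, and is fewer than $m$ swaps from both $S$ and $T$. Write $f=f_{p,\lambda}$ when $p$ is finite.

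*Case 1: $0\le p<\infty$.* By induction, $f(H)\le f(S)$ at $x'$ for every hybrid. Multiply all cross distances by a growing common factor. Since $\varphi_p$ is continuous and unbounded above, at some point the largest objective value of a hybrid lies strictly between $f(S)$ and $f(T)$. Then some hybrid beats $S$, and $T$ beats every hybrid.

Now give all members of $K$ a very large relevance. This changes no comparison between supersets of $K$. A $k$-subset of $Y$ omitting some $s\in K$ is beaten by replacing one of its members outside $K$ with $s$. This proves $(*)$.

*Case 2: $p=+\infty$.* Let $e$ be the coordinate of largest value in $\Delta(T,S)$. Every hybrid $H$ has $\Delta(S,H)\subseteq\Delta(S,T)$. A hybrid containing $e$ would therefore beat $S$ at $x'$, so by induction no hybrid contains $e$.

Give all cross pairs a value strictly between the largest value on $\Delta(S,T)$ and the value of $e$. Every hybrid then beats $S$ and is beaten by $T$. Raising the relevance of $K$ as in Case 1 proves $(*)$.

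*Case 3: $-\infty\le p<0$.* We first find a hybrid $H$, one swap from $S$ or from $T$, and distances for its cross pairs, such that $T$ beats $H$ and $H$ beats $S$.

Suppose $p$ is finite. Pick $u\in S\setminus T$ and $v\in T\setminus S$, and put
$$\kappa(z)=\varphi_p(w(z))+\lambda\sum_{s\in K}\varphi_p(d(z,s)).$$
Let $H=S-u+v$ if $\kappa(v)\ge\kappa(u)$, and let $H=T-v+u$ otherwise. Give the cross pairs of $H$ a common distance $t$. In the first case,
$$f(H)=f(S)+\kappa(v)-\kappa(u)-\lambda\sum_{u'\in(S\setminus T)-u}\varphi_p(d(u,u'))+\lambda(m-1)\varphi_p(t).$$
Here $\varphi_p$ is negative and tends to 0 at infinity, so $f(H)>f(S)$ for large $t$. In the second case, likewise, $f(H)>f(T)$ for large $t$. In both cases $f(H)\to-\infty$ as $t\to0$. Hence some $t$ gives $f(S)<f(H)<f(T)$.

Suppose $p=-\infty$. The smallest private value belongs to a coordinate $e\in\Delta(S,T)$. Choose $u\in e\setminus K$ and $v\in T\setminus S$, and let $H=S-u+v$. Give its cross pairs a value strictly between the two smallest private values. Then $H$ beats $S$, because $e\in\Delta(S,H)$ and all values on $\Delta(H,S)$ are larger. Also $T$ beats $H$, because $\Delta(H,T)$ contains a cross pair and $\Delta(T,H)\subseteq\Delta(T,S)$.

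Now give every other cross pair a tiny distance $\varepsilon$, and call these pairs *short*. The only $k$-subsets of $Y$ without a short pair are $S$, $T$ and $H$. To see this for $H=S-u+v$, note that a set with no cross pair is $S$ or $T$. A set with a cross pair but no short pair contains $v$, omits $u$, and contains no other member of $T\setminus S$, so it is $H$. The case $H=T-v+u$ is symmetric.

For small $\varepsilon$, the set $T$ beats every hybrid containing a short pair. Any other $k$-subset of $Y$ containing a short pair omits some $s\in K$. Since $s$ lies in no short pair, that set is beaten by replacing an endpoint of a short pair with $s$. This proves $(*)$ and completes the induction. ∎

### 7.4 Completing the characterization

*Proof of Theorem 1.* Power rules are scale invariant and symmetric, and they have a unique winner at each generic input. In a comparison of $S$ with $T$ the common coordinates cancel, for sums and for sorted lists alike. Raising $\Delta(S,T)$ and lowering $\Delta(T,S)$ can only favor $S$, so the rules are consistent.

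For Axiom 5, fix either $w$ or $d$ and set the other signal to 1. If $p\ge0$, make that other signal very large inside $S$. If $p<0$, make it very small on the coordinates not inside $S$. Then $S$ wins.

Conversely, let $F$ satisfy Axioms 1–5. Proposition 1 gives a score $g$, and Theorem 2 gives its form. If $g=w$, a set that omits a document more relevant than one of its members cannot win for any $d$. If $g$ ignores relevance, let $d=1$ inside a set $S$ and $d=2$ elsewhere. Then $S$ cannot win for any $w$. Both possibilities violate Axiom 5. So $g$ is two-sided, and Proposition 2 applies. ∎

*Proof of Corollary 1.* Let $\theta$ be one of the stated transformations of relevance, acting on a profile through its first entry. Invariance passes to $\bar F$, so $a\succeq b$ implies $\theta a\succeq\theta b$. By comparability and (4),
$$g(a)>g(b)\ \Longrightarrow\ g(\theta a)\ge g(\theta b).\tag{7}$$

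Suppose $p=\pm\infty$. Take two profiles, each with constant distances and very small relevance, such that one has the larger relevance and the other the larger distances. A large shift or scaling of relevance reverses their order under $g$, contradicting (7).

So $p$ is finite. The difference between the sums $\sum_i\varphi_p(d_i)$ of two profiles can be any real number. Hence (7) gives
$$\varphi_p(\theta w)-\varphi_p(\theta w')\ge\varphi_p(w)-\varphi_p(w')$$
for all $w,w'>0$. Exchanging $w$ and $w'$ gives equality, so $\varphi_p\circ\theta-\varphi_p$ is constant. For shifts this forces $p=1$, and for scalings it forces $p=0$. ∎
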